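# The Exact Injection Threshold of Spherical Fixed-Point Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

A spherical fixed-point reasoner repeatedly moves each of its $T$ tokens a fraction $\lambda$ of the way to the input and applies a weight-tied block. Zela et al. (2026) proved that this loop converges globally when $\lambda$ is close enough to one. We determine exactly how close it must be. Let $L$ be the Lipschitz constant of the block in logarithmic coordinates, and let $\delta_t$ bound the angle through which the block turns input token $t$. For $k=(1-\lambda)L<1$, put $R=(\|\boldsymbol\delta\|_\infty+k\|\boldsymbol\delta\|_2)/(1-k^2)$. In hidden dimension at least three, every such block has a globally attracting fixed point if and only if $R<\pi$ and $k\le\sin R/R$. The optimal convergence rate is $kR/\sin R$. The result needs no differentiability and covers antipodal states. Above the threshold, we also show that the adaptive solver needs patience $\Theta(\log T)$ in the worst case.

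## 1 Introduction

Looped transformers spend test-time computation by applying one block many times. In the equilibrium formulation (Bai et al., 2019), the answer is read from a fixed point of the loop. Fixed-Point Reasoners (FPRM) (Movahedi et al., 2026) search for that point with a damped iteration. Spherical Fixed-Point Reasoners (SFPRM) (Zela et al., 2026) carry the search to the normalized states of nGPT (Loshchilov et al., 2025).

These models start from a random state, which prompts two questions: *how much input injection makes the answer independent of the start*, and *how quickly is it reached*? Theorem 2 of Zela et al. gives a sufficient injection strength. Its proof requires the block to avoid the input's antipodes on every injected state, including states that an orbit can visit only in its first few steps. It leaves open how much of this strength is necessary. It also does not treat the patience rule that sets the solver's step size.

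We answer both questions exactly, in terms of the block's Lipschitz constant and its displacement at the input. Our contributions are:

1. **Threshold**: an explicit $\lambda^\star$ such that every orbit converges to one fixed point whenever $\lambda\ge\lambda^\star$ (Theorem 1);
2. **optimality**: for every $\lambda<\lambda^\star$ some block has two attracting fixed points, and for $\lambda\ge\lambda^\star$ our rate cannot be lowered (Theorem 2);
3. **sequence length**: the threshold depends on $T$ only through the total displacement, and it is independent of $T$ under a worst-token Lipschitz bound (Propositions 1 and 2); and
4. **patience**: above the threshold, patience of order $\log T$ is necessary and sufficient for the adaptive solver (Theorem 3).

## 2 Related Work

**Guarantees for looped reasoners.** Movahedi et al. (2026) obtain global convergence in Euclidean space from a contraction condition. Labovich (2026) studies how recall and normalization affect local attraction. Daulbaev et al. (2026) obtain fixed points on products of simplices from Brouwer's theorem. The closest result is Theorem 2 of Zela et al. (2026), and we know of no later strengthening of it. We take from that paper the model, the logarithmic coordinates, and the use of Brouwer's theorem in those coordinates. Table 1 compares the guarantees.

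**Fixed points in positive curvature.** The distortion $r/\sin r$ of the spherical logarithm is classical (Milnor, 1969). Bargetz et al. (2020) use geodesic contraction toward an anchor to study typical nonexpansive maps. Espínola García and Tingley (2026) use the logarithm to find an exact existence threshold for uniformly Lipschitzian self-maps of a Hilbert-sphere cap of radius below $\pi/2$. Those works assume an invariant convex set. Our fixed points may lie outside the input's hemisphere, and the tokens are coupled.

**Localization and dissipativity.** One evaluation of a Euclidean contraction confines its fixed point to an explicit ball, a fact used in ellipsoid methods (Sikorski et al., 1993). We obtain $R$ by the same calculation. To pass from fixed points to orbits we use a storage function in the sense of Willems (1972). Angeli et al. (2012) use this device to show that no trajectory beats the best steady state on average.

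**Table 1:** Global convergence guarantees for the SFPRM recurrence. Notation is in Section 3.1, and the third row is explained after Proposition 1.

| | Zela et al. (2026) | This paper |
|---|---|---|
| Block | $C^1$ | Lipschitz |
| Initial states | non-antipodal | all |
| Gain $k$ certified from $L,\boldsymbol\delta$ | less than $\frac{\pi-\delta_{\max}}{\pi\sqrt T}$ | $k\le k^\star$, where $k^\star\ge\frac{\pi-\delta_{\max}}{\Delta+5\pi/4}$ |
| Optimality | not addressed | threshold and rate |

## 3 The Injection Threshold

### 3.1 Preliminaries

**Notation.** States lie in $\mathcal S=(\mathbb S^{d-1})^T$ with $d\ge2$, and the input $\mathbf x\in\mathcal S$ is fixed. Iterations are indexed by $i$ and tokens by $t$. The norm $\|\cdot\|$ is Euclidean, also on tuples. The geodesic distance and the largest anchor angle are
$$
\operatorname{dist}(\mathbf z,\mathbf z')=\Big(\sum_t\angle(z_t,z'_t)^2\Big)^{1/2},\qquad m(\mathbf z)=\max_t\angle(z_t,x_t).
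$$
Write $\operatorname{sinc}s=\sin s/s$, with $\operatorname{sinc}0=1$. For $w\perp x$, let $\operatorname{Exp}_x(w)=\cos(\|w\|)\,x+\operatorname{sinc}(\|w\|)\,w$. This map acts token-wise on tuples. Let
$$
\mathcal B_r=\{\mathbf w: w_t\perp x_t,\ \|w_t\|\le r\text{ for all }t\}.
$$
A *logarithm* of $\mathbf z$ is any $\mathbf w\in\mathcal B_\pi$ with $\operatorname{Exp}_{\mathbf x}\mathbf w=\mathbf z$. When $m(\mathbf z)<\pi$, it is unique and smooth in $\mathbf z$, and we denote it by $\operatorname{Log}_{\mathbf x}\mathbf z$.

**The recurrence.** The interpolation $\operatorname{Slerp}_\eta(\mathbf z,\mathbf z')$ moves each $z_t$ a fraction $\eta$ of a shortest arc toward $z'_t$. For a block $f:\mathcal S\to\mathcal S$ and $0<\lambda<1$, the SFPRM map is
$$
F(\mathbf z)=f(\operatorname{Slerp}_\lambda(\mathbf z,\mathbf x))=G(\operatorname{Log}_{\mathbf x}\mathbf z),\qquad G(\mathbf w):=f\big(\operatorname{Exp}_{\mathbf x}((1-\lambda)\mathbf w)\big).
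$$
An *orbit* is a sequence with $\mathbf z_{i+1}=G(\mathbf w_i)$, where $\mathbf w_i$ is any logarithm of $\mathbf z_i$. Thus any arc may be chosen at an antipode. A *fixed point* is a state whose constant sequence is an orbit.

**The class of blocks.** Fix $L>0$ and a nonzero $\boldsymbol\delta\in[0,\pi)^T$. Let $\mathcal F=\mathcal F_\lambda(L,\boldsymbol\delta)$ consist of the blocks satisfying
$$
\|f(\operatorname{Exp}_{\mathbf x}\mathbf w)-f(\operatorname{Exp}_{\mathbf x}\mathbf v)\|\le L\|\mathbf w-\mathbf v\|\qquad\text{for }\mathbf w,\mathbf v\in\mathcal B_{(1-\lambda)\pi},\tag{1}
$$
$$
\angle(f(\mathbf x)_t,x_t)\le\delta_t\qquad\text{for all }t.\tag{2}
$$
Inequality (1) is one of the two Lipschitz bounds in the proof of Zela et al. It holds whenever $f$ itself is $L$-Lipschitz. Condition (2) is checked by one evaluation of the block.

**The threshold.** Put $\delta_{\max}=\max_t\delta_t$ and $\Delta=\|\boldsymbol\delta\|$. The *gain* of the loop is $k=(1-\lambda)L$. For $k<1$ define
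$$
R(k)=\frac{\delta_{\max}+k\Delta}{1-k^2},\qquad q(k)=\frac{k}{\operatorname{sinc}R(k)}.
$$
On the interval where $R(k)<\pi$, the function $q$ increases continuously from $0$ to $\infty$. Let $k^\star$ be the point of this interval where $q=1$, and set
$$
\lambda^\star=1-k^\star/L.
$$
So $\lambda\ge\lambda^\star$ means $k\le k^\star$. If $L\le k^\star$, this holds for every $\lambda$.

### 3.2 Theoretical guarantees

All proofs are in Appendix A. We abbreviate $R=R(k)$ and $q=q(k)$.

**Global convergence down to the threshold.** The main result includes the critical strength itself.

**Theorem 1 (Global convergence).** *Let $\lambda\ge\lambda^\star$ and $f\in\mathcal F$. Then there is exactly one fixed point $\mathbf z^\star$, and $m(\mathbf z^\star)\le R$. Every orbit converges to $\mathbf z^\star$ and satisfies*
$$
\|\mathbf z_i-\mathbf z^\star\|\le Cq^i\|\mathbf z_0-\mathbf z^\star\|\qquad(i\ge0).
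$$
*Here $q<1$ if $\lambda>\lambda^\star$, and $C=(2T)^c$ with $c$ depending only on $k,\delta_{\max},\Delta$.*

This contains Theorem 2 of Zela et al. Their hypotheses give (1) and (2), with fixed $L$ and $\boldsymbol\delta$, for all $\lambda$ near one. The iterates $\mathbf z_1,\mathbf z_2,\dots$ also avoid the antipodes once $\delta_{\max}+k\pi\sqrt T<\pi$.

The difficulty is that $R$ bounds the anchor angles of fixed points only. The direct bound for late iterates is $\delta_{\max}+k\Delta/(1-k)$, which exceeds $R$ as soon as two entries of $\boldsymbol\delta$ are nonzero. A contraction argument based on that bound stops short of $\lambda^\star$.

The proof (Appendices A.2–A.5) controls the angles on average instead. To push one token beyond $R$, a step must concentrate its displacement on that token, and this reduces the displacement available to the next step. A storage function makes the trade-off exact. It bounds the product of the first $i$ one-step error factors by $Cq^i$, even when some factors exceed one.

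**The threshold and the rate are optimal.** Below $\lambda^\star$ uniqueness itself fails, so no choice of damping restores a global attractor.

**Theorem 2 (Optimality).** *Let $d\ge3$.*

*(a) If $\lambda<\lambda^\star$, some $f\in\mathcal F$ has two distinct fixed points, with $F$ constant near each. Both attract nearby states under every fixed damping $\eta\in(0,1]$.*

*(b) If $\lambda\ge\lambda^\star$ and $0<q'<q$, some $f\in\mathcal F$ has an orbit with $\|\mathbf z_{i+1}-\mathbf z^\star\|/\|\mathbf z_i-\mathbf z^\star\|\to q'$.*

*In both cases $f$ is $C^\infty$ on $\{m<\pi\}$ and satisfies (1) on all of $\mathcal B_\pi$.*

The construction (Appendix A.6) places a fixed point at nearly the largest possible anchor angle. It then uses the stretching of the logarithm along the circle of latitude through that point. Together, Theorems 1 and 2 show that uniqueness and global convergence have the same threshold over $\mathcal F$.

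**Dependence on sequence length.** The critical gain has simple two-sided bounds.

**Proposition 1 (Size of the threshold).**
$$
\frac{\pi-\delta_{\max}}{\Delta+5\pi/4}\le k^\star<\frac{\pi-\delta_{\max}}{\Delta+\pi}.
$$

For comparison, the argument of Zela et al. needs a radius $r>(1-\lambda)\pi$ such that $f\circ\operatorname{Exp}_{\mathbf x}$ avoids the antipodes on $\mathcal B_r$. The data $L,\boldsymbol\delta$ ensure this only if $Lr\sqrt T<\pi-\delta_{\max}$, because a block may place one token at angular position $\delta_{\max}+L\|\mathbf w\|$ on a fixed great circle. That argument therefore certifies at most $k<(\pi-\delta_{\max})/(\pi\sqrt T)$ from these data.

The exact threshold replaces $\pi\sqrt T$ by about $\Delta+\pi$. For bounded $\Delta$, the admissible gain is larger by a factor of order $\sqrt T$. With $T=900$ and every $\delta_t=30^\circ$, it rises from less than $1/36$ to at least $2/15$.

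If all $\delta_t$ equal a fixed angle, Theorem 2 shows that the gain must shrink like $T^{-1/2}$. This dependence disappears when the block is controlled in the worst-token norm $\|\mathbf u\|_{\max}=\max_t\|u_t\|$.

**Proposition 2 (Worst-token Lipschitz blocks).** *Replace both norms in (1) by $\|\cdot\|_{\max}$, and replace $\Delta$ by $\delta_{\max}$ in the definitions of $R$, $q$ and $\lambda^\star$. Then Theorems 1 and 2 hold with errors measured in $\|\cdot\|_{\max}$ and with $C$ independent of $T$.*

**The patience rule.** We now consider Algorithm 1 of Zela et al., with no iteration cap and zero tolerance. It starts with $\eta=1$. At iteration $i$ it computes the proposal $\widetilde{\mathbf z}_i=G(\mathbf w_i)$ and the residual $\Omega_i=\max_t\angle(z_{i,t},\widetilde z_{i,t})$. (Their residual $1-\cos\Omega_i$ leads to the same decisions.)

Iteration $i$ sets a *record* if $\Omega_i<\Omega_j$ for all $j<i$. After $P$ consecutive iterations without a record, $\eta$ is multiplied by $\gamma\in(0,1)$ and the count restarts. The iteration ends with $\mathbf z_{i+1}=\operatorname{Slerp}_\eta(\mathbf z_i,\widetilde{\mathbf z}_i)$.

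**Theorem 3 (Logarithmic patience).** *Let $\lambda>\lambda^\star$.*

*(a) There is a constant $c'$, depending only on $k,\delta_{\max},\Delta$, with the following property. If $P\ge c'\log(2T)$, then for every $f\in\mathcal F$ and every initial state the solver converges to $\mathbf z^\star$ with the bound of Theorem 1.*

*(b) If $T\ge2$ and*
$$
1\le P\le\frac{(1-\gamma)\log(T-1)}{2\log(2/k)},
$$
*then for some $f\in\mathcal F$ there are initial states arbitrarily close to $\mathbf z^\star$ for which $\Omega_i\ge\Omega_0>0$ for all $i$.*

In (a), records occur often enough that the step size is never reduced. In (b), the error concentrates on one token, records stop, and the step sizes become summable (Appendix A.9). Every step size in that example lies in the local stability window of Zela et al. So repeated decay can prevent convergence, contrary to the last assertion of their Remark 1(iii).

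## 4 Conclusion

For given Lipschitz and displacement bounds, global convergence of the SFPRM recurrence is decided by one scalar inequality, $k\le\operatorname{sinc}R$ with $R<\pi$. When it holds, every orbit converges, and the ratio of its two sides is the optimal rate. When it fails, the answer can depend on the initial state. It remains open how much the threshold improves for particular attention architectures.

## A Proofs of the guarantees

Order the tokens so that $\delta_1=\delta_{\max}$. A *constant* depends only on $k,\delta_1,\Delta$.

By (1), $G$ maps a segment of length $\ell$ in the convex set $\mathcal B_\pi$ to a curve in $\mathcal S$ of length at most $k\ell$. Hence
$$
\operatorname{dist}(G(\mathbf w),G(\mathbf v))\le k\|\mathbf w-\mathbf v\|.\tag{3}
$$
Define $\boldsymbol\rho(\mathbf z)\in\mathbb R^T$ by $\rho_t(\mathbf z)=\angle(z_t,f(\mathbf x)_t)$. The triangle inequality, and (3) with $\mathbf v=0$, give
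$$
\angle(z_t,x_t)\le\delta_t+\rho_t(\mathbf z),\qquad\|\boldsymbol\rho(G(\mathbf w))\|\le k\|\mathbf w\|.\tag{4}
$$
If $\mathbf w$ is a logarithm of $\mathbf z$, then $\|w_t\|=\angle(z_t,x_t)$.

### A.1 Chords and logarithms

The distortion between two points is controlled by their *mean* anchor angle. It therefore stays finite when one of them is the antipode.

**Lemma 1 (Chord bound).** *For $w,v\perp x$, we have $\|\operatorname{Exp}_xw-\operatorname{Exp}_xv\|\le\|w-v\|$. If $\|w\|,\|v\|\le\pi$, then also*
$$
\|\operatorname{Exp}_xw-\operatorname{Exp}_xv\|\ge\operatorname{sinc}\Big(\frac{\|w\|+\|v\|}2\Big)\|w-v\|.
$$

*Proof.* Let $s=(\|w\|+\|v\|)/2$ and $h=(\|w\|-\|v\|)/2$. Let $\varphi$ be the angle between $w$ and $v$, chosen arbitrarily if one of them vanishes. Expanding the inner products gives
$$
\begin{aligned}
\|\operatorname{Exp}_xw-\operatorname{Exp}_xv\|^2&=4\sin^2h\,\cos^2(\varphi/2)+4\sin^2s\,\sin^2(\varphi/2),\\
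\|w-v\|^2&=4h^2\cos^2(\varphi/2)+4s^2\sin^2(\varphi/2).
\end{aligned}
$$
The upper bound follows from $|\sin u|\le|u|$. The lower bound follows because $|h|\le s\le\pi$ and $\operatorname{sinc}$ decreases on $[0,\pi]$. ∎

### A.2 Existence and location of fixed points

In Appendices A.2–A.5, assume $k\le k^\star$ and $f\in\mathcal F$. Then $0<R<\pi$ and $kR\le\sin R$, so
$$
\frac{\delta_1+k\Delta}{1-k}=(1+k)R\le R+\sin R<\pi.\tag{5}
$$

**Lemma 2 (Location).** *A fixed point exists. Moreover, if $\mathbf w$ is a logarithm of a state $\mathbf z$ and $\epsilon=\operatorname{dist}(\mathbf z,G(\mathbf w))$, then*
$$
m(\mathbf z)\le R+\frac{\epsilon}{1-k}.
$$

*Proof.* Let $K=\{\mathbf w\in\mathcal B_\pi:\|\mathbf w\|\le\Delta/(1-k)\}$. For $\mathbf w\in K$, (4) and (5) give
$$
m(G(\mathbf w))\le\delta_1+\frac{k\Delta}{1-k}<\pi,\qquad\|\operatorname{Log}_{\mathbf x}G(\mathbf w)\|\le\Delta+\frac{k\Delta}{1-k}=\frac{\Delta}{1-k}.
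$$
So $\operatorname{Log}_{\mathbf x}\circ\,G$ is a continuous self-map of a nonempty compact convex set in finite dimension. By Brouwer's theorem it has a fixed point $\mathbf w^\star$. Then $\mathbf z^\star=G(\mathbf w^\star)$ is a fixed point of the recurrence.

For the second claim, put $\delta'_t=\delta_t+\angle(z_t,G(\mathbf w)_t)$ and $\mathbf y=\boldsymbol\delta'+\boldsymbol\rho(G(\mathbf w))$. The triangle inequality gives $\|w_t\|\le y_t$. By (4), $\|\mathbf y-\boldsymbol\delta'\|\le k\|\mathbf y\|$. Completing the square yields
$$
\Big\|\mathbf y-\frac{\boldsymbol\delta'}{1-k^2}\Big\|\le\frac{k\|\boldsymbol\delta'\|}{1-k^2}.
$$
Since $\delta'_t\le\delta_1+\epsilon$ and $\|\boldsymbol\delta'\|\le\Delta+\epsilon$, every $y_t$ is at most $R+\epsilon/(1-k)$. ∎

Fix this $\mathbf z^\star$ from now on. Taking $\epsilon=0$ gives $m(\mathbf z^\star)\le R$. For any state $\mathbf z$ with logarithm $\mathbf w$, (3) and Lemma 1 now give
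$$
\operatorname{dist}(G(\mathbf w),\mathbf z^\star)\le\frac{k}{\operatorname{sinc}\big((m(\mathbf z)+R)/2\big)}\,\|\mathbf z-\mathbf z^\star\|.\tag{6}
$$

### A.3 A two-point inequality

Set
$$
\sigma=kR,\qquad H=\pi^2-R^2,\qquad A=\frac{H}{2\sigma^2},\qquad W(u)=1+u+\tfrac23Au^2.
$$

**Lemma 3 (Storage inequality).** *The function $W$ is positive on $\mathbb R$. For all $u\in\mathbb R$ and $v\le\sigma R/H$,*
$$
1-v+u+Au^2\ge\frac{W(u)}{W(v)}.
$$

*Proof.* We first bound $A$ from below. Let $\tau=\sigma^3/6+3\sigma^5/40$. Since $0<\sigma\le\sin R\le1$, we have $\tau<1/4$ and
$$
R\le\pi-\arcsin\sigma\le\pi-\sigma-\tau.
$$
Therefore
$$
H-\sigma R=\pi^2-R(R+\sigma)\ge\pi\sigma+\tau(2\pi-\sigma-\tau)\ge\sigma^2\Big(\frac\pi\sigma+\frac{5\sigma}6+\frac{3\sigma^3}8\Big),
$$
where the last step uses $2\pi-\sigma-\tau>5$. On $(0,1]$, the bracket has derivative at most $-\pi+5/6+9/8<0$. So it is at least $\pi+29/24>4.2$. Both $A$ and $A(1-v)$ are at least $(H-\sigma R)/(2\sigma^2)$, and hence at least $2.1$.

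Put $\beta=2A/3$ and $s=\beta v$. Then $\beta\ge1.4$ and $\beta(1-v)\ge1.4$. Since $\beta>1/4$, $W$ is positive. Expanding,
$$
\begin{aligned}
(1-v+u+Au^2)W(v)-W(u)
&=\big(\beta(1-v)-1\big)v^2+(1+s)uv+\tfrac12(\beta+3s+3s^2)u^2\\
&\ge0.4\,v^2+(1+s)uv+\tfrac12(1.4+3s+3s^2)u^2.
\end{aligned}
$$
For every real $s$, the last expression is a positive definite form in $(u,v)$. Indeed, the negative of its discriminant is
$$
0.8(1.4+3s+3s^2)-(1+s)^2=0.12+0.4s+1.4s^2>0.\qquad∎
$$

### A.4 Anchor angles along an orbit

Let $\mathbf e_1$ be the first basis vector of $\mathbb R^T$, and define
$$
\mathbf n=\boldsymbol\delta/\Delta,\qquad\omega=\delta_1/\Delta,\qquad b=\frac{k\Delta}{1-k^2},\qquad\boldsymbol\rho^\circ=b(k\mathbf n+\mathbf e_1).
$$
Then $\boldsymbol\delta+\boldsymbol\rho^\circ=b(\mathbf n/k+\mathbf e_1)$. Since $\|k\mathbf n+\mathbf e_1\|=\|\mathbf n+k\mathbf e_1\|$, we get
$$
\|\boldsymbol\rho^\circ\|=k\|\boldsymbol\delta+\boldsymbol\rho^\circ\|,\qquad\delta_1+\rho^\circ_1=b(1+\omega/k)=R.\tag{7}
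$$
Thus $\boldsymbol\rho^\circ$ is the stationary displacement that reaches angle $R$. The next lemma says that no orbit does better on average.

**Lemma 4 (Averaged angle bound).** *For an orbit, let $m_i=m(\mathbf z_i)$ and*
$$
Y_i=1-\frac{m_i^2-R^2}{2H}.
$$
*Then $Y_i\ge1/2$, and there is a constant $c_1>0$ such that $\prod_{i<N}Y_i\ge(2T)^{-c_1}$ for all $N$.*

*Proof.* The first claim follows from $m_i\le\pi$.

**Reduction to the first token.** Let $\boldsymbol\rho_i$ be $\boldsymbol\rho(\mathbf z_i)$ with its largest entry and its first entry exchanged. The exchange preserves the norm. It does not decrease the inner product with $\boldsymbol\delta$, because $\delta_1$ is maximal. So (4) gives
$$
m_i\le\delta_1+\rho_{i,1},\qquad\|\boldsymbol\rho_{i+1}\|\le k\|\boldsymbol\delta+\boldsymbol\rho_i\|.\tag{8}
$$

**Two scalar inequalities.** Define
$$
\boldsymbol\xi_i=\boldsymbol\rho_i-\boldsymbol\rho^\circ,\qquad\nu_i=\langle\boldsymbol\xi_i,\mathbf n\rangle,\qquad\bar\nu_i=\frac{\|\boldsymbol\rho_i\|^2-\|\boldsymbol\rho^\circ\|^2}{2kb}.
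$$
Square the second inequality of (8) and subtract the square of the first identity of (7). This gives $2kb\,\bar\nu_{i+1}\le k^2(2\Delta\nu_i+2kb\,\bar\nu_i)$, that is,
$$
\bar\nu_{i+1}\le k^2\bar\nu_i+(1-k^2)\nu_i.\tag{9}
$$
Next, expanding $\|\boldsymbol\rho^\circ+\boldsymbol\xi_i\|^2$ gives $2b\,\xi_{i,1}=2kb(\bar\nu_i-\nu_i)-\|\boldsymbol\xi_i\|^2$. By (7) and (8),
$$
m_i^2\le(R+\xi_{i,1})^2=R^2+2\sigma(\bar\nu_i-\nu_i)-\frac Rb\|\boldsymbol\xi_i\|^2+\xi_{i,1}^2.
$$
The largest eigenvalue of $\mathbf e_1\mathbf e_1^\top+\mathbf n\mathbf n^\top$ is $1+\omega$, which is at most $R/b$ by (7). Hence $\xi_{i,1}^2+\nu_i^2\le(R/b)\|\boldsymbol\xi_i\|^2$, and
$$
m_i^2\le R^2+2\sigma(\bar\nu_i-\nu_i)-\nu_i^2.
$$
With $u_i=\sigma\nu_i/H$ and $v_i=\sigma\bar\nu_i/H$, this reads
$$
Y_i\ge1-v_i+u_i+Au_i^2.\tag{10}
$$

**The transient.** Iterating (8) and using $k\Delta/(1-k)=(1+k)b$ gives
$$
\|\boldsymbol\rho_i\|\le(1+k)b+\epsilon_i,\qquad\epsilon_i:=k^i\pi\sqrt T.
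$$
We have $\langle\boldsymbol\rho^\circ,\mathbf n\rangle=b(k+\omega)$ and $\|\boldsymbol\rho^\circ\|^2=b^2(1+k^2+2k\omega)$. Consequently,
$$
\nu_i\le b(1-\omega)+\epsilon_i,\qquad\bar\nu_i\le b(1-\omega)+\frac{2(1+k)b\epsilon_i+\epsilon_i^2}{2kb}.
$$
Since $b<R$, there is an index $i_0=O(\log 2T)$ such that $\epsilon_i\le1$ and $\nu_i,\bar\nu_i\le R$ for all $i\ge i_0$. For these $i$, $\|\boldsymbol\rho_i\|$ is bounded by a constant. So $u_i$ and $v_i$ lie in a compact interval $I\subset(-\infty,\sigma R/H]$ whose endpoints are constants.

**Telescoping.** Write $[u]$ for the unit mass at $u$. Define probability measures on $I$ by
$$
\mu_{i_0}=[v_{i_0}],\qquad\mu_{i+1}=k^2\mu_i+(1-k^2)[u_i].
$$
By (9) and induction, $v_i\le\int v\,d\mu_i(v)$. Inequality (10) and Lemma 3 give
$$
Y_i\ge\int(1-v+u_i+Au_i^2)\,d\mu_i(v)\ge W(u_i)\int\frac{d\mu_i}{W}.
$$
Let $V_i=\int\log W\,d\mu_i$. Jensen's inequality and the recursion for $\mu_i$ yield
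$$
\log Y_i\ge\log W(u_i)-V_i=\frac{V_{i+1}-V_i}{1-k^2}\qquad(i\ge i_0).
$$
Also $|V_i|\le\max_I|\log W|$. Summing, and using $Y_i\ge1/2$ for $i<i_0$, we obtain
$$
\sum_{i<N}\log Y_i\ge-i_0\log2-\frac{2\max_I|\log W|}{1-k^2}\ge-c_1\log(2T).\qquad∎
$$

### A.5 Proof of global convergence

*Proof of Theorem 1.* **From angles to error factors.** For $0\le s<\pi$, let $Y=(\pi^2-s^2)/H$. For $j\ge1$, let $\theta_j=H/(j^2\pi^2-R^2)$, so that $0<\theta_j\le j^{-2}$. Euler's product $\operatorname{sinc}s=\prod_{j\ge1}(1-s^2/(j\pi)^2)$ and the weighted AM–GM inequality give
$$
\frac{\operatorname{sinc}s}{\operatorname{sinc}R}=\prod_{j\ge1}(1-\theta_j+\theta_jY)\ge Y^\alpha,\qquad\alpha:=\sum_j\theta_j<2.
$$
Take $s=(m_i+R)/2$. Then $s^2\le(m_i^2+R^2)/2$, so $Y\ge Y_i$. Writing $E_i=\|\mathbf z_i-\mathbf z^\star\|$, we obtain from (6)
$$
\operatorname{dist}(\mathbf z_{i+1},\mathbf z^\star)\le qY_i^{-\alpha}E_i.\tag{11}
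$$

**The rate.** A chord of length $\ell$ subtends the angle $2\arcsin(\ell/2)\ge\ell+\ell^3/24$. Squaring, summing over tokens and applying Cauchy–Schwarz gives
$$
\operatorname{dist}(\mathbf z_i,\mathbf z^\star)^2\ge E_i^2\Big(1+\frac{E_i^2}{12T}\Big).
$$
Iterating (11) and applying Lemma 4 now yields, with $C=(2T)^{2c_1}$,
$$
E_N^2\prod_{i=1}^N\Big(1+\frac{E_i^2}{12T}\Big)\le C^2q^{2N}E_0^2.\tag{12}
$$
In particular, $E_N\le Cq^NE_0$.

**The critical case and uniqueness.** Suppose $E_i$ does not tend to zero. Then the product in (12) tends to infinity. Since $q\le1$, (12) forces $E_N\to0$, a contradiction. So every orbit converges to $\mathbf z^\star$. Applying this to a constant orbit proves uniqueness. ∎

### A.6 Extremal blocks

*Proof of Theorem 2.* Let $0<k'<k$ with $k'\le k^\star$; its value is chosen below. Put $\mathbf r=\boldsymbol\delta+\boldsymbol\rho^\circ$, with $\boldsymbol\rho^\circ$ computed at gain $k'$. By (7) and the formula preceding it,
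$$
\|\mathbf r-\boldsymbol\delta\|=k'\|\mathbf r\|,\qquad0\le r_t\le r_1=R(k')<\pi.
$$
Choose unit vectors $a_t\perp x_t$. Since $d\ge3$, there is also a unit vector $a'$ orthogonal to $x_1$ and $a_1$. Define
$$
\mathbf w(\varphi)=\big(r_1(\cos\varphi\,a_1+\sin\varphi\,a'),\,r_2a_2,\dots,r_Ta_T\big),\qquad\mathbf z(\varphi)=\operatorname{Exp}_{\mathbf x}\mathbf w(\varphi).
$$
The curve $\mathbf z(\varphi)$ has speed $\sin r_1$. Put $\kappa=k/\sin r_1$.

**Placing a fixed point.** The path
$$
\Gamma(s)=\operatorname{Exp}_{\mathbf x}\big(((\delta_t+s(r_t-\delta_t))a_t)_t\big),\qquad0\le s\le1,
$$
has speed $k'\|\mathbf r\|$ and ends at $\mathbf z(0)$. Choose $\varepsilon>0$ with $r_1+\varepsilon<\pi$ and $k(\|\mathbf r\|-\varepsilon)>k'\|\mathbf r\|$. There is then a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\|\mathbf r\|-\varepsilon,\infty)$, and satisfies $|\chi'|\le k/(k'\|\mathbf r\|)$.

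The map $G_0(\mathbf w)=\Gamma(\chi(\|\mathbf w\|))$ is smooth on the whole tangent space, and its derivative has norm at most $k$. It equals $\mathbf z(0)$ on the open ball $U$ of radius $\varepsilon$ about $\mathbf w(0)$.

**Prescribing the local dynamics.** Let $\vartheta$ be a smooth real function with compact support in $U$ and $\|\nabla\vartheta\|\le\kappa$. Set $G(\mathbf w)=\mathbf z(\vartheta(\mathbf w))$ on $U$, and $G=G_0$ elsewhere. Then $G$ is smooth, with derivative of norm at most $k$. Define
$$
f(\operatorname{Exp}_{\mathbf x}\mathbf v)=G\big(\mathbf v/(1-\lambda)\big),\qquad\mathbf v\in\mathcal B_\pi.
$$
This is well defined at antipodes. There $\mathbf v/(1-\lambda)$ lies outside $U$, so the value depends only on $\|\mathbf v\|$. The block $f$ is smooth on $\{m<\pi\}$ and satisfies (1) on $\mathcal B_\pi$. It satisfies (2) because $f(\mathbf x)=\Gamma(0)$.

**Part (a).** Take $k'=k^\star$, so that $\kappa r_1=k/k^\star>1$. For small $\varphi_0>0$, the distance
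$$
\ell=\|\mathbf w(\varphi_0)-\mathbf w(0)\|=2r_1\sin(\varphi_0/2)
$$
satisfies $\varphi_0<\kappa\ell$ and $2\ell<\varepsilon$. We may therefore take $\vartheta$ to be a radial bump centered at $\mathbf w(\varphi_0)$, equal to $\varphi_0$ near its center, with support radius less than $\ell$.

Then $F=\mathbf z(0)$ near $\mathbf z(0)$, and $F=\mathbf z(\varphi_0)$ near $\mathbf z(\varphi_0)$. Near either fixed point, a damped step multiplies each token's angle to it by $1-\eta$.

**Part (b).** As $k'\uparrow k$, we have $\kappa r_1\to q$. Fix $k'$ with $\kappa r_1>q'$, and let
$$
\vartheta(\mathbf w)=\frac{q'}{r_1}\langle w_1,a'\rangle\,\zeta(\|\mathbf w-\mathbf w(0)\|).
$$
Here $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ beyond $\varepsilon/2$. Since $|\langle w_1,a'\rangle|\le\|\mathbf w-\mathbf w(0)\|$,
$$
\|\nabla\vartheta\|\le\frac{q'}{r_1}\Big(1+\sup_s|s\zeta'(s)|\Big).
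$$
Taking $\zeta$ to vary slowly in $\log s$ makes the right side at most $\kappa$.

For small $\varphi$ we then have $F(\mathbf z(\varphi))=\mathbf z(q'\sin\varphi)$. The fixed point is $\mathbf z(0)$. Along an orbit started at a small $\varphi\ne0$, the ratio of successive errors tends to $q'$. ∎

### A.7 Size of the threshold

*Proof of Proposition 1.* The upper bound is a rearrangement of (5) at $k=k^\star$.

For the lower bound, let $k=(\pi-\delta_1)/(\Delta+5\pi/4)$. Since $k(1-k)\le1/4$,
$$
\delta_1+k\Delta=\pi(1-5k/4)\le\pi(1-k)(1-k^2).
$$
Hence $s:=R(k)/\pi\le1-k$. By weighted AM–GM, $1-s^2/j^2\ge(1-j^{-2})^{s^2}$ for $j\ge2$. Euler's product and $\prod_{j\ge2}(1-j^{-2})=1/2$ then give
$$
\operatorname{sinc}(\pi s)\ge(1-s^2)2^{-s^2}\ge\frac{1-s^2}{1+s}=1-s\ge k.
$$
Thus $q(k)\le1$, which means $k\le k^\star$. ∎

### A.8 Worst-token Lipschitz blocks

*Proof of Proposition 2.* Now $R=\delta_1/(1-k)$. Suppose $k\le k^\star$. The argument for (3), applied to each output token, gives
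$$
\max_t\angle(G(\mathbf w)_t,G(\mathbf v)_t)\le k\|\mathbf w-\mathbf v\|_{\max}.
$$
Hence $m(G(\mathbf w))\le\delta_1+k\|\mathbf w\|_{\max}$. So $\operatorname{Log}_{\mathbf x}\circ\,G$ maps $\mathcal B_R$ continuously into itself, and Brouwer's theorem gives a fixed point with $m(\mathbf z^\star)\le R$. The same inequality shows that every orbit satisfies $m_i\le R+k^i(\pi-R)$.

Let $E_i=\|\mathbf z_i-\mathbf z^\star\|_{\max}$. Lemma 1 and the chord estimate of Appendix A.5 give
$$
E_{i+1}\sqrt{1+E_{i+1}^2/12}\le\frac{k\,E_i}{\operatorname{sinc}\big(R+k^i(\pi-R)/2\big)}.
$$
The function $\log\operatorname{sinc}$ is Lipschitz on $[0,(\pi+R)/2]$, and $\sum_ik^i<\infty$. So (12) holds with $12T$ replaced by $12$, and with $C$ depending only on $k$ and $\delta_1$. The rest of Theorem 1 follows as before.

For Theorem 2, apply the $T=1$ construction to the first token and let every other output token equal $x_t$. ∎

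### A.9 The patience rule

*Proof of Theorem 3.* **The residual bounds the error.** Since $q<1$, there is a constant $\epsilon_0>0$ such that $s_0:=R+\epsilon_0/(2-2k)$ satisfies $s_0<\pi$ and $k/\operatorname{sinc}s_0\le(1+q)/2$.

Consider a state $\mathbf z$ with logarithm $\mathbf w$, residual $\Omega$, and error $E=\|\mathbf z-\mathbf z^\star\|$. Let $\epsilon=\operatorname{dist}(\mathbf z,G(\mathbf w))\le\sqrt T\,\Omega$. If $\epsilon\le\epsilon_0$, Lemma 2 and (6) give $E\le\epsilon+\frac{1+q}2E$. Otherwise, $E\le2\sqrt T\le2\sqrt T\,\epsilon/\epsilon_0$. In both cases $E\le c_2T\,\Omega$ for a constant $c_2$.

**Part (a).** Along an undamped orbit, apply Theorem 1 from time $i$:
$$
\Omega_{i+P}\le\frac\pi2(E_{i+P}+E_{i+P+1})\le\pi Cq^PE_i\le\pi c_2CTq^P\,\Omega_i.
$$
Since $C=(2T)^c$, the last coefficient is below one when $P\ge c'\log(2T)$ for a suitable constant $c'$. Each record with positive residual is then followed by another record within $P$ iterations. By induction, the solver keeps $\eta=1$ unless it reaches $\mathbf z^\star$, where it stays. Its iterates therefore form an orbit, and Theorem 1 applies.

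**Part (b).** Define $Q:\mathbb R^T\to\mathbb R^T$ by $Q\mathbf s=(T-1)^{-1/2}\big(\sum_{t\ge2}s_t\big)\mathbf e_1$. Let $M=\frac k2(\mathrm{Id}+Q)$, which has operator norm at most $k$. Choose unit vectors $a_t\perp x_t$, and put
$$
Z(\mathbf s)=\operatorname{Exp}_{\mathbf x}\big((s_ta_t)_t\big),\qquad G(\mathbf w)=Z\big(M(\langle w_t,a_t\rangle)_t\big).
$$
Set $f(\mathbf y)=G(\operatorname{Log}_{\mathbf x}\mathbf y/(1-\lambda))$ on $\{m<\pi\}$, and define $f$ arbitrarily elsewhere. Lemma 1 gives (1), and $f(\mathbf x)=\mathbf x$ gives (2). So $f\in\mathcal F$ and $\mathbf z^\star=\mathbf x$.

Start at $Z(\mathbf s_0)$ with $\|\mathbf s_0\|<\pi/2$. On each semicircle $|s_t|<\pi/2$, spherical interpolation is linear in $s_t$. The iterates are therefore $Z(\mathbf s_i)$, where
$$
\mathbf s_{i+1}=\big((1-\eta_i)\mathrm{Id}+\eta_iM\big)\mathbf s_i
$$
and $\|\mathbf s_i\|$ is nonincreasing. The vector $\mathbf g_i=(M-\mathrm{Id})\mathbf s_i$ obeys the same recursion, and $\Omega_i=\max_t|g_{i,t}|$.

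Since $M-\mathrm{Id}$ is invertible, we may choose $\mathbf g_0=(0,\epsilon,\dots,\epsilon)$ with $\epsilon>0$ arbitrarily small. All entries of $\mathbf g_i$ remain nonnegative. As $\eta_0=1$, we have $g_{1,1}=\frac k2\sqrt{T-1}\,\epsilon$. For $i\ge1$, weighted AM–GM gives
$$
g_{i+1,1}\ge(1-\eta_i+\eta_ik/2)\,g_{i,1}\ge(k/2)^{\eta_i}g_{i,1}.
$$
Let $i\ge1$, and suppose no record occurs at iterations $1,\dots,i-1$. Then $\eta_j=\gamma^{\lfloor j/P\rfloor}$ for $j<i$, so $\sum_{j<i}\eta_j\le P/(1-\gamma)$. The assumption on $P$ gives
$$
\Omega_i\ge g_{i,1}\ge\sqrt{T-1}\,(k/2)^{P/(1-\gamma)}\epsilon\ge\epsilon=\Omega_0.
$$
So iteration $i$ sets no record either, and induction completes the proof. ∎

**Remark 1 (Damping from the first step).** Theorem 1 cannot be extended to every fixed damping, however strong the injection. Let $0<k<1$, and take the block in $\mathcal F$ with $G(\mathbf w)=\operatorname{Exp}_{\mathbf x}(-k\mathbf w)$. For $0<\eta<2k/(1+k)$, put
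$$
r=\frac{2\pi(1-\eta)}{2-\eta(1+k)}\in\Big(\frac\pi{1+k},\pi\Big).
$$
Place each token at angular position $r$ on a great circle through its input. Its proposal is at $-kr$, and the shortest arc to the proposal passes through the antipode. The damped step ends at $r+\eta(2\pi-(1+k)r)=2\pi-r$, which is position $-r$. By symmetry, the damped iteration has a cycle of period two.

## B Limitations

The threshold is exact for the class defined by (1) and (2). A particular block may converge under weaker injection, and further information about it may certify this. The blocks in Theorem 2 are maps on products of spheres, and we do not claim that an nGPT network of a given size realizes them. Optimality is proved only for $d\ge3$.

Theorem 3 determines the order of the required patience in $T$, with $k,\delta_{\max},\Delta$ and $\gamma$ fixed. Its constants are not sharp, and for $\gamma$ near one the counterexample needs very long sequences. We have not estimated $L$ for trained models, so we make no claim that their learned injection strengths exceed $\lambda^\star$.
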